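\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,multirow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\soc}{\mathrm{sc}}

\title{Randomized Mechanisms for Congested Facility Location:\\ Robustness and a Sharp Threshold in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In congested facility location, introduced by Peng and Zhou for deterministic mechanisms on an interval, an agent wants the facility close to herself and far from her competitors. We study randomized dominant-strategy mechanisms in $\R^d$ when each agent puts total weight at most $\gamma\in[0,1]$ on her competitors. In the plane, the standard median mechanisms are manipulable for every $\gamma>0$. Nevertheless, weak congestion costs almost nothing. For a fixed number of agents, \emph{every} classical truthful-in-expectation mechanism with a finite approximation ratio can be approximated arbitrarily well by one that is exactly strategyproof under all sufficiently small externalities. As a result, the optimal ratio for the social cost tends to its classical value as $\gamma\to0$. For $d\ge2$ we then show that $\gamma=1$, the largest value Peng and Zhou allow, is a sharp threshold. In the worst case over the number of agents, the optimal ratio lies between $2-O(\sqrt{1-\gamma})$ and $2-\Omega(1-\gamma)$. At $\gamma=1$ the unanimous strategyproof mechanisms are exactly the random dictatorships. On the real line, the optimal ratio for the maximum distance is exactly $(3+\gamma)/2$.
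\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The classical theory of strategic facility location assumes that an agent cares only about her own distance to the facility \cite{PT,survey}. Peng and Zhou \cite{PZ} point out that users also compete for the facility, so an agent gains when it is inconvenient for her rivals. They require the total weight $\gamma$ that she puts on rivals to be at most the weight she puts on herself, a condition they call \emph{Consistency of Aversion}. On an interval this keeps costs single-peaked, and the median remains strategyproof.

This conclusion does not survive in the plane. Take three competitors at $(0,0)$, $(1,2)$ and $(2,1)$, whose coordinate-wise median is $(1,1)$. By shifting her report, the second agent can move the facility a small distance $t$ to the right. Her own distance grows by $O(t^2)$, while the distance from $(0,0)$ grows by about $t/\sqrt2$. If her rival is the first agent, the lie pays however weak the rivalry is. Classical mechanisms often rely on such indifference, and one may suspect that their guarantees hold only for perfectly self-regarding agents. This raises the following question:

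\emph{How much of what is achievable in classical facility location can still be achieved under congestion, and at what level of congestion does the planner lose everything beyond choosing a random dictator?}

We answer both parts for randomized mechanisms that locate one facility in Euclidean space. Under sufficiently weak congestion, every classical approximation guarantee for a norm of the distances is retained up to an arbitrarily small loss. In dimension at least two, random dictatorship takes over exactly at the boundary of Consistency of Aversion.

\subsection{Our Contribution}

We use the cost function and the dominant-strategy requirement of \cite{PZ}. We replace the interval by the whole space $\R^d$, allow lotteries, and allow any symmetric pattern of conflicts, which the planner does not know. Let $\rho_d(\gamma)$ be the optimal ratio for the social cost at congestion level $\gamma$, in the worst case over the number of agents. Table~\ref{tab} lists the bounds.

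\begin{table}[!htb]
\centering
\begin{tabular}{l|l|l|l}
\toprule
Objective & $\gamma\to0$ & $0<\gamma<1$ & $\gamma=1$\\ \midrule
\multirow{2}{*}{Social cost, $d\ge2$}
 & UB: $\rho_d(0)+o(1)$ & UB: $2-(1-\gamma)/1020$ & UB: $2$\\
 & LB: $\rho_d(0)$ & LB: $2-O(\sqrt{1-\gamma})$ & LB: $2$\\ \midrule
\multirow{2}{*}{Maximum distance, $d=1$}
 & UB: $3/2+o(1)$ & UB: $(3+\gamma)/2$ & UB: $2$\\
 & LB: $3/2$ & LB: $(3+\gamma)/2$ & LB: $2$\\
\bottomrule
\end{tabular}
\caption{Ratios of randomized strategyproof mechanisms. $\rho_d(0)$ is the classical optimum.}
\label{tab}
\end{table}

\begin{itemize}
\item \textbf{Minimizing Social Cost:}
\begin{itemize}
\item \emph{Weak congestion.} We give a black-box transformation, Smo-M. Its input is any classical truthful-in-expectation mechanism with a finite ratio, however discontinuous. Its output is a nearby mechanism that is exactly strategyproof under all sufficiently small externalities, of either sign (Theorem~\ref{thm:smooth}). The tolerated level depends on the accuracy, the dimension and the number of agents. For the social cost, sampling removes the last dependence and gives $\rho_d(\gamma)\to\rho_d(0)$ (Theorem~\ref{thm:limit}). The proof does not need the value of $\rho_d(0)$.
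\item \emph{Below the threshold.} For every $\gamma<1$, an explicit mechanism, Sam-M, beats the ratio $2$ by a margin independent of the dimension and the number of agents (Theorem~\ref{thm:upper}).
\item \emph{At the threshold.} For $d\ge2$ and $\gamma=1$, the unanimous strategyproof mechanisms are exactly the random dictatorships (Theorem~\ref{thm:rd}). We assume no anonymity, continuity or invariance. Moreover, $\rho_d(\gamma)\ge2-O(\sqrt{1-\gamma})$, so the loss is not confined to the single value $\gamma=1$ (Theorem~\ref{thm:lower}).
\end{itemize}
\item \textbf{Minimizing Maximum Distance:} On the real line we find the exact ratio $(3+\gamma)/2$ for every $\gamma\in[0,1]$ (Theorem~\ref{thm:max}).
\end{itemize}

Two observations drive the proofs. First, small random displacements of the facility near one agent can charge that agent alone, so they can play the role of payments. Second, under congestion an agent's influence on the expected facility location is at most $1/\gamma$ times the probability that the facility is placed exactly at her location.

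\subsection{Related Work}

Approximate mechanism design for facility location goes back to Procaccia and Tennenholtz \cite{PT}; see \cite{survey} for a survey. Li et al.\ \cite{Li} study pairwise externalities, and Wang et al.\ \cite{Wang} study positive externalities within groups. The closest work is \cite{PZ}, which treats deterministic mechanisms in one dimension. Without externalities, the coordinate-wise median has ratio at most $\sqrt{6\sqrt3-8}<1.55$ for the total distance in every dimension \cite{GJ}. In the plane, a uniformly random rotation of the axes gives ratio $4/\pi$ \cite{Barak}. We use these two bounds in Theorem~\ref{thm:upper}.

The idea of mixing an insensitive mechanism with one that punishes lies is due to Nissim et al.\ \cite{NST}. Fiat et al.\ \cite{FKKV} apply it to small externalities in auctions, using money and undominated strategies. The last step of Smo-M follows this idea. The new part is the preceding step, which makes an arbitrary truthful mechanism Lipschitz while keeping the gain from a lie small compared with the size of the lie.

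Random dictatorship theorems begin with Gibbard \cite{Gibbard}. Dutta et al.\ \cite{DPS} prove one in Euclidean space for the domain of all strictly convex single-peaked preferences, with Gibbard's ordinal notion of strategyproofness. Theorem~\ref{thm:rd} uses only expectations of the costs $|y-a|-|y-z|$. Its induction merges two agents, as in Sen \cite{Sen}. Tang et al.\ \cite{TYZ} obtain related rigidity from group strategyproofness, whereas we require only individual incentives.

\section{Preliminaries}

There are $n\ge2$ agents with locations $\x=(x_1,\dots,x_n)\in(\R^d)^n$. Let $|\cdot|$ be the Euclidean norm and $D(\x)=\max_{i,k}|x_i-x_k|$. Conflicts are given by weights $\alpha_{ik}=\alpha_{ki}\ge0$. If the facility is at $y\in\R^d$, agent $i$ has cost
\[
c_i(y)=|y-x_i|+\sum_{k\ne i}\alpha_{ik}\bigl(B-|y-x_k|\bigr).
\]
The constant $B\ge D(\x)$ is part of the instance and does not affect incentives. The \emph{load} of agent $i$ is $C_i=\sum_{k\ne i}\alpha_{ik}$. An instance has \emph{congestion level $\gamma$} if all loads are at most $\gamma$. In \cite{PZ}, $B=1$, and $\alpha_{ik}$ is a group-specific constant within each group and zero between groups. Consistency of Aversion means level $1$.

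A \emph{mechanism} $f$ is a Borel map from reported locations to probability measures on $\R^d$ with finite first moment. We write $[a]$ for the point mass at $a$. The mechanism is \emph{unanimous} if $f(a,\dots,a)=[a]$ for all $a$.

\begin{definition}
A mechanism is \textbf{$\gamma$-strategyproof} ($\gamma$-SP) if, in every instance of level $\gamma$, reporting her true location minimizes each agent's expected cost, whatever the others report.
\end{definition}

Thus $0$-SP is classical truthfulness in expectation. By symmetry of the weights, the \textbf{social cost} is
\[
\soc(y)=\sum_i c_i(y)=\sum_i\bigl((1-C_i)|y-x_i|+C_iB\bigr).
\]
At level $0$ this is the \emph{total distance}.

\begin{definition}
A mechanism has \textbf{approximation ratio} at most $\rho$ for an objective if its expected value is always at most $\rho$ times the minimum. For $\gamma\in[0,1]$, let $\rho_d(\gamma)$ be the supremum over $n$ of the infimum ratio of $n$-agent $\gamma$-SP mechanisms for the social cost on instances of level $\gamma$.
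\end{definition}

The function $\rho_d$ is nondecreasing. For a signed measure $\mu$, put $U_\mu(z)=\int|y-z|\,d\mu(y)$. Let $F(\x)$ be the mean of $f(\x)$. For two profiles $\x,\x'$, write $H=U_{f(\x')}-U_{f(\x)}$. For a unit vector $u$, dominated convergence gives $H(Ru)\to u\cdot(F(\x)-F(\x'))$ as $R\to\infty$. Hence
\begin{equation}\label{eq:mean}
\sup H\ge|F(\x')-F(\x)|\qquad\text{and}\qquad\sup(-H)\ge|F(\x')-F(\x)|.
\end{equation}

\begin{proposition}\label{pro:sp}
A mechanism is $\gamma$-SP if and only if, whenever $\x'$ differs from $\x$ only in the report of one agent $i$,
\begin{equation}\label{eq:sp}
H(x_i)\ge\gamma H(z)\qquad\text{for all }z\in\R^d.
\end{equation}
In that case \eqref{eq:sp} also holds when several agents located at $x_i$ change their reports together.
\end{proposition}

\begin{proof}
For necessity, give all pairs weight $\gamma/(n-1)$, and let the other agents be truly at $z$ while reporting as in $\x$. For sufficiency, let $z_k$ be the true locations of the others. Since $\sup H\ge0$, we have $H(x_i)\ge\gamma\sup H\ge\sum_k\alpha_{ik}H(z_k)$. For the last claim, change the reports one at a time and add the inequalities.
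\end{proof}

So a single public group of load $\gamma$ already imposes the full condition. Also, merging several agents into one preserves $\gamma$-SP. For $\gamma>1$, \eqref{eq:mean} and \eqref{eq:sp} force $\sup H=0$ in both directions. Then $H\equiv0$ and reports have no effect on costs, so we consider only $\gamma\le1$.

\begin{remark}
Asking agents for their conflicts does not help. Let $\gamma>0$, and suppose each agent also reports her row $(\alpha_{ik})_k$, with truth-telling dominant. If she switches between two rows with loads $C,C'>0$, the argument above gives $H(x_i)\ge C\sup H\ge0$ and $-H(x_i)\ge C'\sup(-H)\ge0$. Hence $H\equiv0$. On nonzero rows, the mechanism therefore has the same expected distances as a $\gamma$-SP mechanism that reads only locations. Letting the rows tend to zero shows that our lower bounds apply to it.
\end{remark}

\begin{mechanism}[Random Dictatorship]
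Fix probabilities $\omega_1,\dots,\omega_n$ and output $\sum_i\omega_i[x_i]$. We write RD-M for the case $\omega_i=1/n$.
\end{mechanism}

Here $H(z)=\omega_i(|x_i'-z|-|x_i-z|)\le\omega_i|x_i'-x_i|=H(x_i)$, so every random dictatorship is $1$-SP. Proofs omitted below are given in the Appendix.

\section{Social Cost}

We begin with the performance of RD-M and two tools. The first compares the social cost with the total distance. The second lets us work with a bounded number of agents.

\begin{lemma}\label{lem:sc}
Consider an instance of level $1$ with average load $\bar C$. On it, RD-M has social-cost ratio at most $2-\bar C$. Any mechanism with total-distance ratio $\rho$ has social-cost ratio at most $\rho+(\rho+1)\bar C$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $f$ be a $\gamma$-SP mechanism for $k$ agents with total-distance ratio $\rho$. For any $n$, running $f$ on $k$ agents sampled uniformly with replacement is $\gamma$-SP and has total-distance ratio at most $\rho+2\sqrt{(\rho+1)/k}$.
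\end{lemma}

In particular, $\rho_d(\gamma)\le2$ for all $\gamma\le1$. We now ask when one can do better.

\subsection{Weak Congestion}\label{sec:weak}

Call $f$ \emph{$K$-bounded} if $U_{f(\x)}(x_j)\le K\,D(\x)$ for all $\x$ and $j$. A mechanism with ratio $\rho$ for an $\ell_p$ norm of the distances is $n\rho$-bounded. For signed measures of equal total mass, let
\[
W(\mu,\nu)=\sup\Bigl\{\int\varphi\,d(\mu-\nu):\ \varphi\text{ is $1$-Lipschitz}\Bigr\}.
\]
For lotteries this is the Wasserstein distance.

\begin{theorem}\label{thm:smooth}
For all $n\ge2$, $d\ge1$, $K\ge1$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. For every $K$-bounded $0$-SP mechanism $f$, there is a mechanism $g$ such that:
\begin{enumerate}
\item[(i)] Truth-telling is dominant in $g$ for an agent with cost $|y-x_i|+\varphi(y)$, for every $\gamma$-Lipschitz function $\varphi$. In particular, $g$ is $\gamma$-SP.
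\item[(ii)] For every $\x$ there is a random profile $\w$ with $\max_j|w_j-x_j|\le\varepsilon D(\x)$ and $W(g(\x),\E f(\w))\le\varepsilon D(\x)$.
\end{enumerate}
\end{theorem}

Adding noise to the reports makes a mechanism Lipschitz. However, it can let an agent gain a constant fraction of the length of her lie, no matter how small the noise is. Our construction repairs this by making her actual cost imitate the cost of her noisy surrogate, for whom truth-telling is optimal.

Fix a unit vector $e$ and a small $\delta\in(0,1/4]$, and put $\Lambda=\delta^{-2}$. In this subsection and the proofs of its lemmas, constants in $O(\cdot)$ depend only on $n,d,K$.

\begin{mechanism}[Smoothing Mechanism (Smo-M)]
For a profile $\x$ and a radius $r>0$, put $\sigma=\delta r$ and $s=r/n$. Define a signed measure $Q_r(\x)$ as follows.
\begin{enumerate}
\item \emph{Cluster.} Join two agents if their distance is at most $r$. The connected components are the \emph{clusters}. The \emph{leader} $\ell(j)$ is the agent of least index in the cluster of $j$.
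\item \emph{Perturb.} For each leader $\ell$, draw $\xi_\ell$ independently and uniformly from the ball of radius $\sigma$ about $0$. Put $w_j=x_{\ell(j)}+\xi_{\ell(j)}$ and draw $y\sim f(\w)$.
\item \emph{Shift back.} Let $\ell^*$ be the leader minimizing $|y-w_{\ell^*}|$, with ties broken by index. Let $P_r(\x)$ be the law of $\tilde y=y-\xi_{\ell^*}$.
\item \emph{Charge.} For each leader put $J_\ell=\frac12[x_\ell+se]+\frac12[x_\ell-se]-[x_\ell]$, and let $Q_r(\x)=P_r(\x)+\sum_\ell\pi_\ell J_\ell$. If there is one cluster, take $\pi=0$. Otherwise choose $\pi$ so that
\begin{equation}\label{eq:charge}
U_{Q_r(\x)}(x_\ell)=\E|y-w_\ell|+6\sigma\qquad\text{for every leader }\ell.
\end{equation}
\end{enumerate}
Let $Q(\x)$ be the average of $Q_r(\x)$ with respect to $dr/(\Lambda r)$ over the \emph{window} $[\delta e^{-\Lambda}D(\x),\ \delta D(\x)]$. If $D(\x)=0$, let $Q(\x)=[x_1]$. Output
\[
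g(\x)=(1-\sqrt\delta)\,Q(\x)+\frac{\sqrt\delta}{n}\sum_j[x_j].
\]
\end{mechanism}

The first lemma shows that the charges are well defined and small. The other two bound the gain from a lie and its effect on the outcome.

\begin{lemma}\label{lem:charge}
System \eqref{eq:charge} has a unique solution, and $0\le\pi_\ell\le8n\delta$. Put $b=0$ if there is one cluster and $b=6\sigma$ otherwise. For every leader $\ell$ and every $z$,
\[
\bigl|\,U_{Q_r(\x)}(z)-\E\,U_{f(\w)}(z+\xi_\ell)-b\,\bigr|\le O(\delta)\,|z-x_\ell|.
\]
\end{lemma}

\begin{lemma}\label{lem:gain}
If $\x'$ differs from $\x$ only in coordinate $i$, then $U_{Q(\x)}(x_i)-U_{Q(\x')}(x_i)\le O(\delta)|x_i-x_i'|$.
\end{lemma}

\begin{lemma}\label{lem:lip}
If $\x'$ differs from $\x$ only in coordinate $i$, then $W(Q(\x),Q(\x'))\le L|x_i-x_i'|$, where $L=O(\delta^{-2}e^{\Lambda})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
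By Lemma~\ref{lem:charge}, the negative part of $Q(\x)$ is at most $8n\delta\sum_j[x_j]$. So $g(\x)$ is a lottery once $\delta$ is small.

Let agent $i$ misreport by a distance $t$. By Lemma~\ref{lem:gain}, her expected distance rises by at least
\[
\bigl(\sqrt\delta/n-O(\delta)\bigr)t\ \ge\ \sqrt\delta\,t/(2n)
\]
for small $\delta$. By Lemma~\ref{lem:lip}, the expectation of $\varphi$ changes by at most $\gamma(L+1)t$. Thus (i) holds with $\gamma=\sqrt\delta/(2n(L+1))$.

For (ii), take $\w=\x$ if $D(\x)=0$. Otherwise draw $r$ from the window and $\w$ as in Step~2. Then $|w_j-x_j|\le(n+1)\delta D(\x)$. Steps~3 and~4 change $\E f(\w)$ by $O(\sigma)$ in $W$. Since $f$ is $K$-bounded, the final mixture changes it by $O(\sqrt\delta D(\x))$. Taking $\delta$ small gives (ii).
\end{proof}

\begin{corollary}\label{cor:ratio}
Fix $n$, $d$ and $p\in[1,\infty]$. Suppose a $0$-SP mechanism has ratio $\rho$ for the $\ell_p$ norm of the distances. Then for every $\rho'>\rho$ there are $\gamma>0$ and a $\gamma$-SP mechanism with ratio at most $\rho'$ for that norm.
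\end{corollary}

\begin{proof}
Let $\mathrm{OPT}$ be the optimum at $\x$, so $\mathrm{OPT}\ge D(\x)/2$. The objective changes by at most $nh$ if the facility moves by $h$, or if every agent moves by at most $h$. By (ii), the expected objective of $g$ is at most
\[
\rho\bigl(\mathrm{OPT}+n\varepsilon D(\x)\bigr)+2n\varepsilon D(\x)\le\bigl(\rho+2n(\rho+2)\varepsilon\bigr)\mathrm{OPT}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:limit}
For every $d\ge1$, $\lim_{\gamma\to0}\rho_d(\gamma)=\rho_d(0)$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon\le1/2$ and fix $k\ge16/\varepsilon^2$. Some $0$-SP mechanism for $k$ agents has total-distance ratio at most $\rho_d(0)+\varepsilon$. Corollary~\ref{cor:ratio} gives $\gamma_0>0$ and a $\gamma_0$-SP mechanism with ratio at most $\rho_d(0)+2\varepsilon\le3$. By Lemma~\ref{lem:sample}, for every $n$ there is a $\gamma_0$-SP mechanism with total-distance ratio at most $\rho_d(0)+3\varepsilon$. Lemma~\ref{lem:sc} now gives $\rho_d(0)\le\rho_d(\gamma)\le\rho_d(0)+3\varepsilon+5\gamma$ for all $\gamma\le\gamma_0$.
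\end{proof}

\subsection{Congestion Below the Threshold}

The level tolerated by Smo-M is exponentially small in a power of $1/\varepsilon$. Medians are already Lipschitz, so for them a simpler construction works at every level $\gamma<1$.

\begin{mechanism}[Sampled-median Mechanism (Sam-M)]
Fix an odd $k\ge3$ and $\beta\in[0,1]$. With probability $\beta$, output the coordinate-wise median of $k$ reports sampled uniformly with replacement. Otherwise run RD-M.
\end{mechanism}

\begin{theorem}\label{thm:upper}
For all $d\ge1$ and $\gamma\in[0,1]$, we have $\rho_d(\gamma)\le2-(1-\gamma)/1020$. Moreover, $\rho_d(\gamma)\le1.55+O(\gamma^{1/3})$ and $\rho_2(\gamma)\le4/\pi+O(\gamma^{1/3})$, with absolute constants.
\end{theorem}

\begin{proof}
Let agent $i$ misreport by a distance $t$. She is sampled with probability at most $k/n$. In that event the median moves by at most $t$, and none of its coordinates moves closer to her. Hence
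\[
H(x_i)\ge(1-\beta)t/n,\qquad H(z)\le(1-\beta+\beta k)t/n.
\]
So Sam-M is $\gamma$-SP if $(1-\beta)(1-\gamma)\ge\gamma\beta k$.

This holds for $k=255$ and $\beta=(1-\gamma)/255$. By \cite{GJ} and Lemma~\ref{lem:sample}, the sampled median has total-distance ratio at most $1.55+2\sqrt{2.55/255}=1.75$. By Lemma~\ref{lem:sc}, the social-cost ratio of Sam-M is at most
\[
(1-\beta)(2-\bar C)+\beta(1.75+2.75\,\bar C)\le2-\beta/4.
\]

For the other bounds, we may assume $\gamma>0$. Take $k=\Theta(\gamma^{-2/3})$ and $\beta=(1-\gamma)/(1-\gamma+\gamma k)$, so that $1-\beta\le\gamma k$. The same lemmas give ratio $1.55+O(k^{-1/2}+\gamma k)$. In the plane, rotate the axes uniformly at random and use \cite{Barak} instead.
\end{proof}

\subsection{Congestion at the Threshold}

For a lottery $\mu$ and a point $a$, put $G(\mu,a)=\int_{y\ne a}\frac{y-a}{|y-a|}\,d\mu(y)$. For every unit vector $v$, dominated convergence gives
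\begin{equation}\label{eq:der}
\lim_{h\downarrow0}\frac{U_\mu(a+hv)-U_\mu(a)}{h}=\mu(\{a\})-v\cdot G(\mu,a).
\end{equation}
In particular, $U_\mu$ determines the atoms of $\mu$. Let $p_i(\x)=f(\x)(\{x_i\})$. We write $\partial_iF$ for the derivative of $F$ with respect to $x_i$, and $\|\cdot\|$ for the operator norm.

\begin{lemma}\label{lem:atom}
Let $f$ be $\gamma$-SP with $\gamma>0$. Then $F$ and all the maps $\x\mapsto U_{f(\x)}(z)$ are Lipschitz. At almost every profile,
\[
\gamma\|\partial_iF\|\le p_i\quad\text{for all }i,\qquad\text{and hence}\qquad\sum_i\|\partial_iF\|\le1/\gamma.
\]
The same holds when all reports are restricted to a fixed plane.
\end{lemma}

\begin{proof}
Let $\x,\x'$ differ only in coordinate $i$. Applying \eqref{eq:sp} in both directions gives
\begin{equation}\label{eq:osc}
\gamma\bigl(\sup H+\sup(-H)\bigr)\le H(x_i)-H(x_i')\le2|x_i-x_i'|.
\end{equation}
Together with \eqref{eq:mean}, this proves the Lipschitz claims.

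Fix the other reports, and let agent $i$ report $a_t=a+tv$ with $|v|=1$. Write $U_t,F_t,p(t)$ for the resulting quantities, and put $q_h^\pm(t)=(U_t(a_t\pm hv)-U_t(a_t))/h$. By \eqref{eq:mean} and \eqref{eq:osc},
\[
2\gamma|F_{t+h}-F_t|/h\le q_h^+(t)+q_h^-(t+h).
\]
We have $|q_h^\pm|\le1$, and $q_h^+(t)+q_h^-(t)\to2p(t)$ by \eqref{eq:der}. Integrate over a bounded interval. Replacing $q_h^-(t+h)$ by $q_h^-(t)$ changes the integral by at most $2h$. Letting $h\to0$ gives $\gamma\int|dF_t/dt|\le\int p$. As the interval is arbitrary, $\gamma|dF_t/dt|\le p(t)$ for almost every $t$.

Now apply the theorems of Rademacher and Fubini, with $v$ in a countable dense set of directions of $\R^d$ or of the fixed plane. This gives $\gamma\|\partial_iF\|\le p_i$ almost everywhere. Finally, $\sum_ip_i\le1$ whenever the locations are distinct.
\end{proof}

A mechanism that commutes with translations has $\sum_i\partial_iF=\mathrm{Id}$. If it is $\gamma$-SP, then at almost every profile it must choose an agent's location with probability at least $\gamma$. This rules out the randomly rotated median for every $\gamma>0$, since it never chooses a vertex of an acute triangle. At $\gamma=1$ much more is true, without any invariance assumption.

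\begin{theorem}\label{thm:rd}
Let $d\ge2$ and $n\ge2$. A mechanism is unanimous and $1$-SP if and only if it is a random dictatorship.
\end{theorem}

\begin{proof}
Random dictatorships have both properties. Conversely, let $f$ have them. Suppose an agent at $a$ changes the lottery from $\mu$ to $\mu'$ by misreporting. By \eqref{eq:sp}, $U_{\mu'}-U_\mu$ is maximized at $a$. Applying \eqref{eq:der} in every direction gives
\begin{equation}\label{eq:local}
|G(\mu,a)-G(\mu',a)|\le\mu(\{a\})-\mu'(\{a\}).
\end{equation}
We argue by induction on $n$.

\paragraph{Case 1: $n=2$.}
Let $a\ne b$ and $u=(b-a)/|b-a|$. Agent 1 can obtain $[b]$ by reporting $b$, so \eqref{eq:local} gives $u\cdot G(f(a,b),a)\ge1-p_1$. The mass away from $a$ is exactly $1-p_1$, so all of it lies on the ray from $a$ through $b$. The same argument applies to agent 2. Hence $f(a,b)$ is supported on the segment from $a$ to $b$.

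Write $F(a,b)=(1-\theta)a+\theta b$, where $\theta=\theta(a,b)\in[0,1]$ is locally Lipschitz. For a unit vector $v\perp u$, at points of differentiability,
\[
v\cdot(\partial_1F)v=1-\theta,\qquad v\cdot(\partial_2F)v=\theta.
\]
Lemma~\ref{lem:atom} gives $p_1\ge1-\theta$ and $p_2\ge\theta$ almost everywhere, and so $f(a,b)=(1-\theta)[a]+\theta[b]$ almost everywhere. This extends to all $a\ne b$, because $U$ is continuous in the profile and determines the atoms.

Let $a,a',b$ be non-collinear, and put $u'=(a'-a)/|a'-a|$ and $\theta'=\theta(a',b)$. By \eqref{eq:local},
\[
|(1-\theta')u'-(\theta-\theta')u|\le1-\theta.
\]
If $\theta'<\theta$, the left side exceeds $(1-\theta')-(\theta-\theta')=1-\theta$, since $u'\ne u$. So $\theta'\ge\theta$, and equality holds by symmetry. Passing through a third point handles collinear $a,a',b$. Thus $\theta$ does not depend on $a$. Likewise it does not depend on $b$, so it is constant.

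\paragraph{Case 2: $n\ge3$.}
By Proposition~\ref{pro:sp} and induction, the restriction of $f$ to profiles with $x_i=x_j$ is a random dictatorship. Let $\lambda_{ij}$ be the weight of the merged pair. The weight $\lambda_l$ of another agent $l$ does not depend on the pair, since it can be read from a profile in which all agents but $l$ coincide.

Let $\x$ consist of distinct points, no three collinear. Fix $i$, and put
\[
u_l=\frac{x_l-x_i}{|x_l-x_i|},\qquad V=G(f(\x),x_i)-\sum_{l\ne i}\lambda_lu_l.
\]
For $j\ne i$, apply \eqref{eq:local} to two deviations. In the first, agent $i$ starts from $\x$ and reports $x_j$. In the second, agent $j$ is truly at $x_i$ and reports $x_j$, which produces $\x$. They give
\[
|V+\lambda_ju_j-\lambda_{ij}u_j|\le p_i(\x),\qquad|V+\lambda_ju_j|\le\lambda_{ij}-p_i(\x).
\]
The right sides add up to $|\lambda_{ij}u_j|$, so the triangle inequality is tight. Therefore
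\[
V=\bigl(\lambda_{ij}-\lambda_j-p_i(\x)\bigr)u_j.
\]
This holds for at least two values of $j$ with linearly independent $u_j$. Hence $V=0$, and $p_i(\x)=\lambda_{ij}-\lambda_j$ is a constant $\omega_i$.

Such profiles have full measure. By Lemma~\ref{lem:atom}, $F$ is thus $\omega_i$-Lipschitz in $x_i$. Moving all agents from $0$ to a unit vector moves $F$ by $1$, so $\sum_i\omega_i\ge1$. The atoms at the agents therefore carry all the mass, and $f(\x)=\sum_i\omega_i[x_i]$ at these profiles. Continuity of $U$ extends this to every profile.
\end{proof}

The next theorem shows that the ratio already tends to $2$ as $\gamma\to1$. The idea is that Lemma~\ref{lem:atom} forces the expected facility location to be nearly holomorphic in the reports.

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ such that $\rho_d(\gamma)\ge2-A\sqrt{1-\gamma}$ for all $d\ge2$ and $\gamma\in[0,1]$.
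\end{theorem}

\begin{proof}
We may assume $\gamma\ge1/2$. Put $\eta=1/\gamma-1\le2(1-\gamma)$. Let $n\ge2$ be a power of two, and let $f$ be $\gamma$-SP with total-distance ratio $\rho<\infty$. Identify a plane in $\R^d$ with $\mathbb C$. Restrict the reports to it and project the mean of $f$ orthogonally onto it. By Lemma~\ref{lem:atom} and Jensen's inequality, we obtain a Lipschitz map $F:\mathbb C^n\to\mathbb C$ with
\[
\text{(a)}\ \ \sum_i\|\partial_iF\|\le1+\eta\ \text{ a.e.},\qquad
\text{(b)}\ \ \sum_i|F(\x)-x_i|\le\rho\min_y\sum_i|y-x_i|.
\]

\paragraph{Step 1: symmetrization.}
Property (a) is equivalent to the same inequality holding everywhere for every mollification of $F$. It is therefore preserved by convex combinations, by locally uniform limits, and by merging agents into blocks. By Arzel\`a--Ascoli, the maps satisfying (a) and (b) form a compact convex set under locally uniform convergence.

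The Markov--Kakutani theorem says that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Apply it to the maps $F\mapsto F(\,\cdot+b)-b$, where $b\in\mathbb C$ is added to every report. Apply it again, on their fixed set, to the maps $F\mapsto a^{-1}F(a\,\cdot)$ with $a\in\mathbb C\setminus\{0\}$. Then average over permutations of the agents. We may thus assume that $F$ is anonymous and $F(a\x+b)=aF(\x)+b$.

\paragraph{Step 2: approximate additivity.}
Let $\lambda(m)\in\mathbb C$ be the value of $F$ when $m$ agents are at $1$ and the others are at $0$. By symmetry, $\lambda(n/2)=1/2$. For $2m<n$, merge the agents into blocks of sizes $n-2m,m,m$. The resulting map has the form
\[
\Phi(x_1,x_2,x_3)=x_1+(x_2-x_1)\phi(z),\qquad z=\frac{x_3-x_1}{x_2-x_1},\qquad\phi(z)=\Phi(0,1,z).
\]
Write $\partial_i\Phi$ as $v\mapsto A_iv+A_i'\bar v$. Its operator norm is $|A_i|+|A_i'|$. Since $\Phi$ commutes with translations, $\sum_iA_i=1$, so (a) gives $\sum_i|A_i'|\le\eta$. The chain rule gives $|A_3'|=|\phi_{\bar z}|$ and $|A_2'|=|z||\phi_{\bar z}|$. Hence $|\phi_{\bar z}|\le\eta/(1+|z|)$ almost everywhere.

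The function $\psi(z)=\phi(z)-\lambda(m)z=\Phi(0,1,z)-\Phi(0,0,z)$ is bounded and Lipschitz. Apply the Cauchy--Pompeiu formula at $1$ and at $0$ on a disc of radius $R$, and subtract. The boundary term is $O(1/R)$, so
\[
\lambda(2m)-2\lambda(m)=\psi(1)-\psi(0)=-\frac1\pi\int_{\mathbb C}\frac{\phi_{\bar z}}{z(z-1)}\,d^2z.
\]
Thus $|\lambda(2m)-2\lambda(m)|\le A_0\eta$, where $A_0=\frac1\pi\int_{\mathbb C}\frac{d^2z}{|z||z-1|(1+|z|)}<\infty$.

\paragraph{Step 3: one outlier.}
Halving repeatedly from $m=n/2$ gives $|\lambda(1)-1/n|\le A_0\eta$. With one agent at $1$ and the others at $0$, property (b) gives
\[
\rho\ge(n-1)|\lambda(1)|+|1-\lambda(1)|\ge2-\frac2n-nA_0\eta.
\]
If $\eta=0$, let $n\to\infty$. Otherwise choose $\eta^{-1/2}<n\le2\eta^{-1/2}$ to get $\rho\ge2-2(1+A_0)\sqrt\eta$. Instances without conflicts have level $\gamma$, so this bounds $\rho_d(\gamma)$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, for $d\ge2$ we have $\rho_d(\gamma)<2$ if and only if $\gamma<1$.

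\section{Maximum Distance}

We finally return to one dimension and consider the objective $\max_i|y-x_i|$. This is the maximum cost of \cite{PZ} without its congestion terms, so congestion enters only through incentives. The following mechanism reweights the lottery of \cite{PT}, which is the case $\gamma=0$. Our lower bound also builds on their outward deviation.

\begin{mechanism}[Three-point Mechanism (Tri-M)]
Output the leftmost and the rightmost report with probability $(1+\gamma)/4$ each, and their midpoint with probability $(1-\gamma)/2$.
\end{mechanism}

\begin{theorem}\label{thm:max}
Let $d=1$, $n\ge2$ and $\gamma\in[0,1]$. Tri-M is $\gamma$-SP and has ratio $(3+\gamma)/2$ for the maximum distance. No $\gamma$-SP mechanism has a smaller ratio.
\end{theorem}

\begin{proof}
The midpoint is optimal and each extreme report costs twice as much, which gives the ratio. A misreport can move each extreme only directly away from the deviating agent. Let $\Delta$ be the sum of the two displacements. The midpoint moves by at most $\Delta/2$, so
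\[
H(x_i)\ge\tfrac{1+\gamma}4\Delta-\tfrac{1-\gamma}4\Delta=\tfrac\gamma2\Delta,\qquad H(z)\le\tfrac12\Delta.
\]
Hence \eqref{eq:sp} holds.

For the lower bound, let $f$ be $\gamma$-SP with finite ratio $\rho$. By merging agents we may assume $n=2$. Write $U_{a,b}$ and $F_{a,b}$ for the quantities at the profile $(a,b)$. An agent at $j$ can produce $(j-1,j+1)$ from $(j-1,j)$ or from $(j,j+1)$. By \eqref{eq:mean} and \eqref{eq:sp}, these two deviations together give
\[
2U_{j-1,j+1}(j)\ge U_{j-1,j}(j)+U_{j,j+1}(j)+\gamma(F_{j,j+1}-F_{j-1,j}).
\]
The ratio guarantee gives $U_{j-1,j+1}(j)\le\rho-1$ and $|F_{j,j+1}-j-\frac12|\le\rho/2$. Also $U_{j,j+1}(j)+U_{j,j+1}(j+1)\ge1$. Summing over $j=1,\dots,m$ yields
\[
2m(\rho-1)\ge(m-1)+\gamma(m-\rho).
\]
Letting $m\to\infty$ gives $\rho\ge(3+\gamma)/2$.
\end{proof}

\section{Conclusion and Future Work}

Individual mechanisms for Euclidean facility location can fail under arbitrarily weak congestion, but their approximation guarantees for norms of the distances can be recovered with randomization. In dimension at least two, the planner can beat the ratio $2$ for the social cost at every level below the limit of Consistency of Aversion. At that limit, random dictatorships are the only unanimous mechanisms left.

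Several questions remain. The order of $2-\rho_d(\gamma)$ near $\gamma=1$ is determined here only up to the range between $1-\gamma$ and $\sqrt{1-\gamma}$. It would be useful to make the tolerance in Theorem~\ref{thm:smooth} polynomial in the accuracy. Our proofs use the whole space and a single facility, and our lower bounds use dominant strategies. Bounded regions, several facilities and the weaker notion of ex post truthfulness are not covered.

\appendix
\section{Missing Proofs}

Let $T(y)=\frac1n\sum_i|y-x_i|$, and note that $|y-z|\le T(y)+T(z)$.

\subsection*{Proof of Lemma~\ref{lem:sc}}
\begin{proof}
The weights $1-C_i$ are nonnegative, so $\soc$ has a minimizer $z$ in the convex hull of the agents. There $|z-x_i|\le B$, which gives $\soc(z)\ge nT(z)$. For every $y$,
\[
\frac{\soc(y)-\soc(z)}n\le\min\bigl\{(1-\bar C)|y-z|,\ \ T(y)-T(z)+\bar C|y-z|\bigr\}.
\]
For RD-M, use the first bound and $\E|y-z|=T(z)$. For a mechanism with total-distance ratio $\rho$, use the second bound with $\E T(y)\le\rho T(z)$ and $\E|y-z|\le(\rho+1)T(z)$.
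\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
All sampled copies of an agent share her location. So \eqref{eq:sp} holds for each sample by Proposition~\ref{pro:sp}, and hence on average.

For the ratio we use the standard representation of energy distance by projections \cite{SR}. Let $z$ minimize $T$, and let $\hat T$ be the average distance to the sample. Normalize the uniform measure $du$ on unit vectors so that $|v|=\int|u\cdot v|\,du$. Let $S_u$ and $\hat S_u$ be the distribution functions of the projections onto $u$ of the population and of the sample. By Cauchy--Schwarz,
\[
(T-\hat T)(y)-(T-\hat T)(z)=2\int\!\!\int_{u\cdot z}^{u\cdot y}(S_u-\hat S_u)\,d\tau\,du\le2\sqrt{|y-z|\,Z},
\]
where $Z=\int\!\int_\R(S_u-\hat S_u)^2\,d\tau\,du$. For independent uniformly chosen agents at $X$ and $X'$,
\[
\E Z=\frac1k\int\!\!\int_\R S_u(1-S_u)\,d\tau\,du=\frac{\E|X-X'|}{2k}\le\frac{T(z)}k.
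\]
The output $y$ satisfies $\E\hat T(y)\le\rho\,\E\hat T(z)=\rho T(z)$, and hence $\E|y-z|\le(\rho+1)T(z)$. Taking expectations and using Cauchy--Schwarz again gives $\E T(y)\le\bigl(\rho+2\sqrt{(\rho+1)/k}\bigr)T(z)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:charge}}
\begin{proof}
A $K$-bounded mechanism is unanimous. So with one cluster, $Q_r(\x)=[x_1]$ and the error is zero. Assume there are at least two clusters. Distinct leaders are then more than $r$ apart.

We first note that for vectors $a\ne0$, $h$ and $v$,
\begin{equation}\label{eq:second}
\bigl||a+h-v|-|a-v|-|a+h|+|a|\bigr|\le8|h||v|/|a|.
\end{equation}
If $|h|+|v|\le|a|/2$, this holds because the Hessian of the norm is bounded by $2/|a|$ on the parallelogram with these four vertices. Otherwise $\max(|h|,|v|)>|a|/4$, and the left side is at most $2\min(|h|,|v|)$.

Put
\[
\Delta_\ell(z)=U_{P_r(\x)}(z)-\E\,U_{f(\w)}(z+\xi_\ell)=\E\bigl[|y-\xi_{\ell^*}-z|-|y-\xi_\ell-z|\bigr].
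\]
The integrand is at most $2\sigma$ in absolute value, and it vanishes if $\ell^*=\ell$. If $\ell^*\ne\ell$, then $|y-w_\ell|\ge|w_\ell-w_{\ell^*}|/2\ge r/4$. Apply \eqref{eq:second} with $a=y-w_\ell$, $h=\xi_\ell-\xi_{\ell^*}$ and $v=z-x_\ell$ to get
\begin{equation}\label{eq:delta}
|\Delta_\ell(z)-\Delta_\ell(x_\ell)|\le64\delta|z-x_\ell|.
\end{equation}

The function $U_{J_m}$ is nonnegative and $2$-Lipschitz, and equals $s$ at $x_m$. At distance $q>0$ from $x_m$ it is at most $\sqrt{q^2+s^2}-q\le s^2/(2q)$. After division by $s$, system \eqref{eq:charge} becomes
\begin{equation}\label{eq:system}
\pi+M\pi=\zeta,\qquad\zeta_\ell=\frac{6\sigma-\Delta_\ell(x_\ell)}s\in[4n\delta,8n\delta].
\end{equation}
Here $M_{\ell\ell}=0$, and $M_{\ell m}=U_{J_m}(x_\ell)/s\in[0,1/(2n)]$ for $\ell\ne m$. The map $\pi\mapsto\zeta-M\pi$ is a contraction in the maximum norm, and it preserves the box $0\le\pi_\ell\le8n\delta$. This proves the first claim.

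By \eqref{eq:charge}, the function $\Delta_\ell+\sum_m\pi_mU_{J_m}-6\sigma$ vanishes at $x_\ell$. By \eqref{eq:delta}, its absolute value at $z$ is at most $(64+16n^2)\delta|z-x_\ell|$, which is the second claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:gain}}
\begin{proof}
Let $t=|x_i-x_i'|>0$. We start with three observations.

First, Lemma~\ref{lem:charge} gives, for all $r$ and $j$,
\begin{equation}\label{eq:basic}
W(Q_r(\x),\E f(\w))=O(\sigma),\qquad W(Q_r(\x),[x_j])=O(D(\x)).
\end{equation}
For the second bound, either there is one cluster and $Q_r(\x)=[x_1]$, or $r<D(\x)$ and we use that $f$ is $K$-bounded.

Second, we may use a common window for $\x$ and $\x'$. Let $D_-\le D_+$ be their diameters, so $D_+-D_-\le t$. Use the window of $D_+$ for both. If $D_-=0$, nothing changes. Otherwise the two laws of $r$ differ by at most $\log(D_+/D_-)/\Lambda$ in total variation. By \eqref{eq:basic}, the resulting error in $W$ is
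\begin{equation}\label{eq:window}
O\bigl(D_-\log(D_+/D_-)/\Lambda\bigr)=O(t/\Lambda).
\end{equation}

Third, for all profiles $\w,\w'$ and every point $z$,
\begin{equation}\label{eq:coal}
U_{f(\w)}(z)\le U_{f(\w')}(z)+2\sum_{j:\,w_j\ne w_j'}|w_j-z|.
\end{equation}
To see this, change one report at a time. When agent $j$ changes hers, the expected distance from $w_j$ does not fall, since $f$ is $0$-SP. So the expected distance from $z$ falls by at most $2|w_j-z|$.

It remains to show that $\Gamma(r)=U_{Q_r(\x)}(x_i)-U_{Q_r(\x')}(x_i)$ has average at most $O(\delta t)$ over any window. Let $\w,\w'$ be the perturbed profiles of $\x,\x'$ at radius $r$.

\paragraph{Case 1: the clusters of $\x$ and $\x'$ agree.}
If $i$ is not a leader, then $\Gamma(r)=0$. Otherwise use the same noise for both profiles. Lemma~\ref{lem:charge}, applied to each profile with $z=x_i$, gives
\[
\Gamma(r)\le\E\bigl[U_{f(\w)}(w_i)-U_{f(\w')}(w_i)\bigr]+O(\delta t).
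\]
Only agents located at $w_i$ change their reports between $\w$ and $\w'$. By Proposition~\ref{pro:sp}, the expectation is nonpositive.

\medskip
In the other cases the clusters differ. By \eqref{eq:basic} and \eqref{eq:coal}, every coupling of $\w$ and $\w'$ satisfies
\begin{equation}\label{eq:couple}
\Gamma(r)\le O(r)+2\,\E\sum_{j:\,w_j\ne w_j'}|w_j-x_i|.
\end{equation}
An agent outside the old and the new cluster of $i$ has the same cluster in both profiles. We always use the same noise for these clusters. Every remaining agent has $|w_j-x_i|\le t+O(r)$. Hence $\Gamma(r)\le O(t+r)$.

\paragraph{Case 2: the clusters differ and $r\ge t$.}
Then $r$ lies between $|x_i-x_j|$ and $|x_i'-x_j|$ for some $j\ne i$. These radii have total length at most $nt$. Since $\Gamma(r)\le O(r)$, they contribute at most $O(t/\Lambda)$ to the average.

\paragraph{Case 3: the clusters differ, $r<\delta t$, and no $j\ne i$ has $\delta\sigma<|x_j-x_i'|\le nr$.}
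Let $S$ be the set of other members of the new cluster of $i$. They are within $nr$ of $x_i'$, and so within $\delta\sigma$ of it. They are thus within $r$ of each other and farther than $r$ from $x_i$. Hence $S$, if nonempty, is a cluster of $\x$.

In both profiles, the common surrogate of $S$ is uniform on a ball of radius $\sigma$. The two centers are at most $\delta\sigma$ apart. Uniform laws on balls of radius $\sigma$ with centers $h$ apart differ by at most $dh/\sigma$ in total variation. So we can make the surrogates of $S$ agree except with probability $d\delta$. Members of the old cluster of $i$ have $|w_j-x_i|=O(r)$. Now \eqref{eq:couple} gives $\Gamma(r)\le O(r+\delta t)=O(\delta t)$.

\paragraph{Case 4: all other radii.}
Here $r<t$, so $\Gamma(r)\le O(t)$. Moreover, $r$ lies in $[\delta t,t)$ or in $[\,|x_j-x_i'|/n,\ |x_j-x_i'|/\delta^2)$ for some $j\ne i$. These intervals have total measure $O(\log(1/\delta))$ under $dr/r$. They contribute at most $O(t\log(1/\delta)/\Lambda)$.

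\medskip
Since $\Lambda=\delta^{-2}$, the four cases and \eqref{eq:window} add up to at most $O(\delta t)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:lip}}
\begin{proof}
Let $t=|x_i-x_i'|$ and $D=D(\x)$. If $t\ge D/2$, then \eqref{eq:basic} gives $W(Q(\x),Q(\x'))=O(t)$. Otherwise $D(\x')\le2D$. By \eqref{eq:window}, we may use a common window, in which $r\ge r_0=\delta e^{-\Lambda}D$.

The radii at which the clusters differ have total length at most $nt$, and so probability at most $nt/r_0$. By \eqref{eq:basic}, they contribute $O(tD/r_0)$.

Now fix a radius at which the clusters agree. If $i$ is not a leader, or if there is only one cluster, then $W(Q_r(\x),Q_r(\x'))\le t$. Otherwise couple the noise so that $\w=\w'$ except with probability $dt/\sigma$, and use the same $y$ when they agree. On that event $\ell^*$ is the same, and $\tilde y=y-w_{\ell^*}+x_{\ell^*}$ moves by at most $t$. Off that event, the two outputs are at conditional expected distance $O(D)$, since $f$ is $K$-bounded. Hence
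\[
W(P_r(\x),P_r(\x'))=O(tD/\sigma).
\]

Next consider $\Delta_\ell(x_\ell)=\E[\,|\tilde y-x_\ell|-|y-w_\ell|\,]$. Its integrand is bounded by $2\sigma$ and changes by at most $2t$ when $\w=\w'$. So $\Delta_\ell(x_\ell)$ changes by $O(t)$. The entries of $M$ and $\zeta$ in \eqref{eq:system} therefore change by $O(t/s)$. So does $\pi$, because the row sums of $M$ are at most $1/2$. For a $1$-Lipschitz $\varphi$, the integral $\int\varphi\,dJ_\ell$ is at most $s$ in absolute value and changes by at most $2t$. Thus $\sum_\ell\pi_\ell J_\ell$ changes by $O(t)$ in $W$.

Since $\sigma\ge\delta r_0$, averaging over $r$ gives $W(Q(\x),Q(\x'))=O(\delta^{-2}e^\Lambda t)$.
\end{proof}

\end{document}
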